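# Lagrange Stabilization of Pendulum-like Systems with Split Sector Nonlinearities: An Exact Criterion and the Optimal Sector Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives necessary and sufficient conditions for the Lagrange stability and stabilization of pendulum-like systems whose nonlinearities lie in a split sector. This is the usual sector with its vertex separated into two points, as happens under a time-varying load. For a minimal system of any order with $m$ coupled channels, each driving the phase, Lagrange stability is equivalent to a spectral condition, an arithmetic condition, and the convergence of $m$ specified trajectories of one piecewise linear equation. Linear output feedback is then studied for plants with square nonsingular feedthrough matrices and closed loops with a single driven phase. For one nonlinearity, the achievable sector bounds are determined exactly by linear inequalities built from the plant zeros in the closed right half-plane. For several nonlinearities, the optimal bound is determined when the phase is uncontrollable, the zero at the origin is simple, the measurement is minimum phase and the vertices are rational fractions of the periods. The controllers also work in the usual sector, where they can exceed the pseudo-$H_\infty$ bound by an arbitrarily large factor.

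## I. Introduction

Synchronous machines, phase-locked loops and coupled pendulums can be modelled as linear systems in feedback with periodic nonlinearities. Such a system is Lagrange stable if all of its trajectories are bounded, so that it cannot slip cycles indefinitely in one direction. The standard tool for proving this is Leonov's method, which confines trajectories by a periodic array of invariant quadratic cones [2]. It was applied to controller design with a single nonlinearity in [3].

Ouyang, Petersen and Ugrinovskii [1] treated output feedback with several nonlinearities by developing a pseudo-$H_\infty$ control theory. Their design requires a search over a decay rate and a vector of multipliers, two Riccati equations, and a rationality check. Their conditions are sufficient, and they note that necessary conditions are missing. A basic question therefore remains: how large a sector can be handled by *some* linear controller?

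We answer this question for a robust form of the problem. The sector in [1] forces each nonlinearity to vanish at the origin at all times. It thus excludes the loaded pendulum, whose nonlinearity is $\sin z+\gamma(t)$. To admit loads, we let the upper and lower sector boundaries have different vertices. With this change the problem can be solved exactly:

1. **Analysis (Theorem III.1).** Consider a minimal, coupled system $(A,B,C)$ in which every nonlinearity drives the phase. It is Lagrange stable if and only if a spectral condition and an arithmetic condition hold and the solution of $\dot X=AX-BM_\mu|CX|$, $X(0)=B$, tends to zero. In particular, the single zero eigenvalue and the commensurability used in [1] are necessary here.

2. **Synthesis with one nonlinearity (Theorem IV.1).** For plants with nonzero feedthrough terms and an uncontrollable or unobservable phase, we give a necessary and sufficient condition for a controller to exist. The closed loop is required to have a single driven phase. The condition is a linear feasibility problem in finitely many variables.

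3. **Synthesis with several nonlinearities (Theorem V.1).** Suppose the phase is uncontrollable and driven by every nonlinearity, and the feedthrough matrices are square and nonsingular. Suppose also that the zero at the origin is simple, the measurement is minimum phase, and the vertices are rational fractions of the periods. Then the same type of condition gives the optimal sector bound. The rationality condition can always be met by the design.

Every controller obtained here also solves the output feedback problem of [1]. The necessity statements concern the split sector only, and Section VI shows that the distinction matters.

The closest earlier analysis results provide certificates that must be searched for. They include the frequency-domain criteria of [1], [2], criteria for disturbed systems [4], sign-indefinite Lyapunov functions [5], and dominance theory [6]. See [7] for the related pull-in problem of phase-locked loops. General invariant cones are hard to find, and their existence is undecidable for arbitrary matrix families; see [8].

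We retain Leonov's use of translated cones. The new step is a comparison principle, based on a renewal equation, which shows that $m$ trajectories decide whether a suitable cone exists. Our argument that the phase direction is interior to the cone resembles [8, Theorem 1]. In the synthesis, we use ideas with earlier origins: convexification through a numerator and denominator pair [9], duality for $L_1$ interpolation at plant zeros [10], and design with sign-constrained responses [11].

Section II formulates the problem and Section III gives the stability criterion. Sections IV and V treat synthesis with one and with several nonlinearities. Section VI contains examples and Section VII concludes. Proofs are collected in the Appendix.

*Notation:* Absolute values and inequalities of vectors and matrices are entrywise. $B_j$ is the $j$th column of $B$, $e_j$ is a unit vector, and $\mathbf 1$ is the vector of ones. We write $M_\mu=\mathrm{diag}[\mu_1,\dots,\mu_m]$. Integrals without limits are over $[0,\infty)$, a hat denotes the Laplace transform, and $*$ denotes convolution. $\mathcal E$ is the set of impulse responses of stable, strictly proper, real rational transfer matrices. A matrix is *phase-Hurwitz* if zero is an algebraically simple eigenvalue and all other eigenvalues have negative real parts.

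## II. Problem Formulation

### A. Pendulum-like Systems and Split Sectors

Consider the system

$$\dot x=Ax+Bw,\qquad z=Cx,\qquad w_i=\phi_i(t,z_i),\quad i=1,\dots,m, \tag{1}$$

with $G(s)=C(sI-A)^{-1}B$. Each $\phi_i$ is continuous, locally Lipschitz in $z_i$, and periodic in $z_i$ with period $\Delta_i>0$. Let $\Delta=\mathrm{diag}[\Delta_1,\dots,\Delta_m]$. If $d\ne0$ satisfies $Ad=0$ and $Cd\in\Delta\mathbb Z^m$, then translation by $d$ maps solutions to solutions, and (1) is pendulum-like.

**Definition II.1.** Given $\mu>0$ and $a$ in $\mathbb R^m$, the class $\Phi(\mu,a)$ consists of all such nonlinearities satisfying

$$-\mu_i|z_i-a_i|\le\phi_i(t,z_i)\le\mu_i|z_i+a_i|\qquad\text{for all }t\ge0,\ z_i\in\mathbb R. \tag{2}$$

The sector is *split* if $2a_i\notin\Delta_i\mathbb Z$ for every $i$. The system is *Lagrange stable in* $\Phi(\mu,a)$ if, for every $\phi\in\Phi(\mu,a)$, all solutions are bounded on $t\ge0$.

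The class considered in [1] is $\Phi(\mu,0)$. For $0<a\le\pi/2$, the class $\Phi(1,a)$ contains $\sin z+\gamma(t)$ for every continuous load with $|\gamma(t)|\le\sin a$.

**Assumption II.1.** There is a row vector $\ell$ with $\ell A=0$ and $\beta:=\ell B>0$.

We call $\ell x$ the phase. It is enough that $\ell B$ have no zero entry, because reversing the signs of $w_i$ and $z_i$ replaces $\phi_i(t,z_i)$ by $-\phi_i(t,-z_i)$ and preserves (2).

### B. The Lagrange Stabilization Problem

The plant and the controller are

$$\dot x=Ax+B_1w+B_2u,\qquad z=C_1x+D_{12}u,\qquad y=C_2x+D_{21}w, \tag{3}$$

$$\dot x_c=A_cx_c+B_cy,\qquad u=C_cx_c. \tag{4}$$

**Assumption II.2.** The matrices $D_{12}$ and $D_{21}$ are square and nonsingular.

For $m=1$, this is equivalent to Assumptions III.1 and III.2 of [1]. The zeros from $u$ to $z$ and from $w$ to $y$ are the eigenvalues of

$$A_z=A-B_2D_{12}^{-1}C_1,\qquad A_y=A-B_1D_{21}^{-1}C_2.$$

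**Problem 1.** Given a split sector, find a controller (4), of any finite order, such that the closed loop $(A_{cl},B_{cl},C_{cl})$ has the following properties:

- $A_{cl}$ is phase-Hurwitz, and $\ell_{cl}B_{cl}$ has no zero entry, where $\ell_{cl}$ is its left null vector;
- it is Lagrange stable in $\Phi(\mu,a)$.

The first property says that there is a single phase, as in [1], and that every nonlinearity drives it. Any such closed loop is pendulum-like, by Lemma A.5 below.

## III. An Exact Lagrange Stability Criterion

The *test matrix* of (1) is the solution of

$$\dot X=AX-BM_\mu|CX|,\qquad X(0)=B. \tag{5}$$

Its $m$ columns evolve independently. It depends on neither the periods nor the vertices.

**Theorem III.1.** Suppose that Assumption II.1 holds, $(A,B,C)$ is minimal, and no renumbering of the channels makes $G$ block diagonal with more than one block. Let the sector be split. Then (1) is Lagrange stable in $\Phi(\mu,a)$ if and only if:

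- **I.** $A$ is phase-Hurwitz;
- **II.** there are $d,x_*\in\ker A$ with $d\ne0$, $Cd\in\Delta\mathbb Z^m$ and $Cx_*\in a+\Delta\mathbb Z^m$;
- **III.** $X(t)\to0$ as $t\to\infty$.

In that case the system is also Lagrange stable in $\Phi(\mu,0)$. In either class, a solution starting in $\ker A$ satisfies $|\ell x(t)-\ell x(0)|<|\ell d|$ for all $t\ge0$.

*Remark III.1.* Condition III is equivalent to $\ell X(t)\ge0$ for all $t$ (Lemma A.3). Its failure is therefore visible in finite time.

For one nonlinearity, the theorem identifies the systems that remain bounded under every load which leaves an equilibrium at each frozen time.

**Corollary III.1.** Let $m=1$, let $(A,B,C)$ be minimal, and let $A$ be phase-Hurwitz. The following are equivalent:

1. $X(t)\to0$.
2. All solutions of $\dot x=Ax+B(\phi_0(Cx)+\gamma(t))$ are bounded, for every periodic $\phi_0$ with Lipschitz constant at most $\mu$ and every continuous $\gamma$ with $\min\phi_0\le-\gamma(t)\le\max\phi_0$.

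For example, for $\ddot z+b\dot z=w$ with $b>0$, the test gives the critical damping condition $b^2\ge4\mu$.

## IV. Output Feedback Lagrange Stabilization with a Single Nonlinearity

Both synthesis theorems use a real triple $(S,E,H)$, where $S$ has its spectrum in the closed right half-plane and $E,H$ have $m$ columns. For a row vector $p$, put

$$f(t)=pe^{-St}E,\qquad h(t)=pe^{-St}H.$$

**Definition IV.1.** A vector $p\neq0$ is an *obstruction at* $\mu$ if

$$|f_i(t)|\le\mu_ih_i(t)\ \text{ for all } i \text{ and all } t\ge0,\qquad h_j(0)=0\ \text{ for some } j. \tag{6}$$

In both theorems, $(S,[E\ H])$ is controllable. An obstruction can then be normalized by $p(I+S)^{-1}H\mathbf 1=1$. Thus, for each $j$, (6) is a semi-infinite linear feasibility problem in $p$.

Now let $m=1$. Let $P=[P_{ik}]$ be the transfer matrix of (3) from $(w,u)$ to $(z,y)$, and define

$$\Gamma(s)=\det(sI-A)\begin{bmatrix}1&-P_{22}\\ P_{11}&-\det P\end{bmatrix}.$$

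By the Schur determinant formula, $\Gamma$ is a polynomial matrix and

$$\det\Gamma=D_{12}D_{21}\det(sI-A_z)\det(sI-A_y)=\psi_+\psi_-.$$

Here the roots of $\psi_+$ lie in $\mathrm{Re}\,s\ge0$ and those of $\psi_-$ lie in $\mathrm{Re}\,s<0$.

Let $\mathcal M$ be the set of $v\in\mathbb R[s]^2$ for which $\Gamma^{-1}v$ has no pole in $\mathrm{Re}\,s\ge0$. It contains $\psi_+\mathbb R[s]^2$, so $\mathbb R[s]^2/\mathcal M$ is finite-dimensional. Let $S$ represent multiplication by $s$ on this quotient. Let $H$ and $E$ represent $(1,0)^T$ and $(0,1)^T$, respectively. Then $\psi_+(S)=0$, the pair $(S,[E\ H])$ is controllable, and

$$(\chi,\nu)^T\in\mathcal M\iff\chi(S)H+\nu(S)E=0. \tag{7}$$

**Theorem IV.1.** Let $m=1$ and let Assumption II.2 hold. Suppose that (3) has a mode at the origin which is uncontrollable from $u$ or unobservable from $y$. Then Problem 1 is solvable if and only if $\Gamma(0)\ne0$ and there is no obstruction at $\mu$. When it is solvable, the controller can be chosen so that the closed loop is also Lagrange stable in $\Phi(\mu,0)$.

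The set of $\mu>0$ admitting an obstruction is closed in $(0,\infty)$ and is preserved by increasing $\mu$. Hence, when $\Gamma(0)\neq0$, the achievable bounds form an interval $0<\mu<\mu^*$, with $\mu^*\in[0,\infty]$. For simple zeros the condition is a time-domain counterpart of Pick's criterion.

**Corollary IV.1.** In Theorem IV.1, suppose that the roots $0,s_1,\dots,s_k$ of $\psi_+$ are simple and that the range of $\Gamma(s_j)$ is spanned by $(1,g_j)^T$. Then Problem 1 is solvable if and only if there is no nonzero real function $\sum_jc_je^{-s_jt}$ satisfying

$$\Big|\sum_{j=1}^kc_je^{-s_jt}\Big|\le\mu\sum_{j=1}^kc_jg_j\big(1-e^{-s_jt}\big)\qquad\text{for all }t\ge0.$$

The number $g_j$ is the value that the plant imposes on the closed-loop transfer function at $s_j$.

## V. Output Feedback Lagrange Stabilization with Multiple Nonlinearities

**Assumption V.1.** There is a row vector $\ell$ with $\ell A=0$, $\ell B_2=0$ and $\beta=\ell B_1>0$. Zero is an algebraically simple eigenvalue of $A_z$, and $A_y$ is Hurwitz.

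Let the rows of $T$ be a basis of the left spectral subspace of $A_z$ associated with $\mathrm{Re}\,s\ge0$. Define $(S,E,H)$ by

$$TA_z=ST,\qquad E=TB_2D_{12}^{-1},\qquad H=TB_1.$$

**Theorem V.1.** Suppose that Assumptions II.2 and V.1 hold, the sector is split, and each $a_i/\Delta_i$ is rational.

- **I.** If there is no obstruction at $\mu$, then Problem 1 has a solution whose closed loop is also Lagrange stable in $\Phi(\mu,0)$.
- **II.** If there is an obstruction at $\kappa\mu$ for some $0<\kappa<1$, then Problem 1 has no solution.

Let $\kappa^*$ be the infimum of those $\kappa>0$ for which there is an obstruction at $\kappa\mu$. The theorem shows that the bounds $\kappa\mu$ are achievable for $\kappa<\kappa^*$ and are not achievable for $\kappa>\kappa^*$.

*Remark V.1.* The periods need not be commensurate with each other. Taking $a_i=\Delta_i/4$, Part I solves the output feedback problem of [1] without the rationality condition or the Jacobian condition of [1, Theorems V.1 and V.2].

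## VI. Illustrative Examples

For $m=1$, the designs of [1] rest on the following condition [1, Lemma II.2]. For some $\lambda>0$, the simple eigenvalue zero is the only closed-loop eigenvalue in $\mathrm{Re}\,s\ge-\lambda$, and $|G|<1/\mu$ on the line $\mathrm{Re}\,s=-\lambda$. In that case

$$\Theta(s)=\frac{\mu\,sG(s)}{s+2\lambda}$$

is analytic, with modulus less than one, in $\mathrm{Re}\,s\geq-\lambda$.

**Example 1 (an unbounded improvement).** Take

$$A=\mathrm{diag}[0,1,2],\quad B_1=(1,-5,-3)^T,\quad B_2=(0,1,1)^T,\quad z=u,\quad y=C_2x+w,$$

with $C_2$ chosen so that $A-B_1C_2$ is Hurwitz. Theorem V.1 applies with $(S,E,H)=(A,B_2,B_1)$. An obstruction must have $h(0)=f(0)=0$, which forces

$$h(t)=c(1-e^{-t})(2-3e^{-t}),\qquad c\ne0.$$

This function changes sign. There is therefore no obstruction, and **every** $\mu$ is achievable, in the usual sector as well as the split one.

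A pseudo-$H_\infty$ design must have $G(1)=5$ and $G(2)=3$. With $r=2\lambda$, this gives $\Theta(1)=5\mu/(1+r)$ and $\Theta(2)=6\mu/(2+r)$. The first value gives $\mu<(1+r)/5$. The Schwarz–Pick inequality gives $|\Theta(2)-\Theta(1)|<1/(3+r)$, and hence $\mu|r-4|<1+r$. Using the first bound for $r\le9$ and the second for $r\ge9$, we find that every such design has $\mu<2$.

**Example 2 (a finite optimum).** Consider a loop containing a notch filter:

$$\dot\theta=w,\qquad z=\frac{s^2+1}{(s+1)^2}(\theta+u),\qquad y=w.$$

Here

$$\Gamma=\begin{bmatrix}s(s+1)^2&0\\ s^2+1&s(s^2+1)\end{bmatrix},$$

and $\mathcal M$ is defined by $\chi(0)=0$, $\nu(0)=\chi'(0)$ and $\nu(\pm\mathrm i)=0$. After normalization, an obstruction is a number $c$ such that

$$|1-\cos t-c\sin t|\le\mu t\qquad\text{for all }t\ge0.$$

Setting $t=\pi$ shows that $\mu\ge2/\pi$.

Conversely, $c=\mu=2/\pi$ satisfies the inequality. The lower bound follows from $\sin t\le t$. The upper bound says that $\frac2\pi(t+\sin t)-1+\cos t\ge0$. This is clear for $t\ge\pi$. On $[0,\pi]$ the function vanishes at both ends, and its derivative $(1+\cos t)(\frac2\pi-\tan\frac t2)$ changes sign once, from positive to negative. Thus $\mu^*=2/\pi$.

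For a pseudo-$H_\infty$ design, $\Theta(\pm\mathrm i)=0$ and $\Theta(0)=\mu/(2\lambda)$. Dividing $\Theta$ by its two Blaschke factors gives $\mu<2\lambda/(1+4\lambda^2)\le1/2$.

**Example 3 (the effect of splitting).** Let $G(s)=\epsilon/s+1/(s+1)^2$ and $\mu=0.99$. For small $\epsilon>0$, the condition of [1] holds with $\lambda=\sqrt\epsilon$. A minimal realization is therefore Lagrange stable in $\Phi(\mu,0)$.

Realize the system as $\dot\theta=w$, $\ddot\zeta+2\dot\zeta+\zeta=w$, $z=\epsilon\theta+\zeta$. At $\epsilon=0$, the test trajectory satisfies

$$\ddot\zeta+2\dot\zeta+\zeta=-\mu|\zeta|,\qquad\zeta(0)=0,\quad\dot\zeta(0)=\theta(0)=1.$$

It crosses $\zeta=0$ at $t_1=\pi/\sqrt\mu$ with slope $-e^{-t_1}$, and $\zeta$ then stays negative. Hence

$$\mu\int_{t_1}^\infty|\zeta|\,dt=\frac{\mu e^{-t_1}}{1-\mu}>4.$$

So $\theta$ becomes negative in finite time, and this persists for small $\epsilon$. By Theorem III.1, the system is not Lagrange stable in any split sector with this $\mu$, however small $a$ is.

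## VII. Conclusions and Future Research

For split sectors, and under the assumptions of Theorem III.1, Lagrange stability is decided by two algebraic conditions and $m$ trajectories. For the plants of Sections IV and V, this makes synthesis convex and gives the optimal sector bound in terms of the plant zeros.

Several cases with $m>1$ remain open: nonsquare plants, measurements for which $A_y$ is not Hurwitz (including an unobservable phase), and the threshold value $\kappa^*$ itself. We also have no bound on the controller order needed near the optimum.

## Appendix

Let $\rho_i(\zeta)=\mathrm{dist}(\zeta,\Delta_i\mathbb Z)$, and let $\rho(z)$ be the vector with entries $\rho_i(z_i)$. By periodicity, (2) is equivalent to

$$-M_\mu\rho(z-a)\le\phi(t,z)\le M_\mu\rho(z+a).$$

In particular, $w$ is bounded. Lemmas A.1–A.5 use Assumption II.1.

### A. A Comparison Principle

A *descent* is a pair $(\xi,v)$ on $[0,\infty)$, with $v$ continuous, such that

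$$\dot\xi=A\xi-Bv,\qquad v\ge M_\mu|C\xi|,\qquad\ell\xi\ge0.$$

Let $\mathcal K$ be the set of initial states of descents. By the triangle inequality it is a convex cone. By time invariance it contains every point of every descent.

**Lemma A.1.** Suppose $B_j\in\mathcal K$ for all $j$. If $\dot x=Ax+Bw$ with $w$ continuous, $w\ge-M_\mu|Cx|$ and $x(0)\in\mathcal K$, then $\ell x(t)\ge0$ for all $t\geq 0$.

*Proof.* Take a descent $(\xi,v)$ from $x(0)$. Let the columns of $(Y,V)$ be descents from $B_1,\dots,B_m$. Let $r$ be the continuous solution of the linear Volterra equation

$$r=w+v+V*r.$$

The function $\tilde x=\xi+Y*r$ starts at $x(0)$ and satisfies

$$\dot{\tilde x}=A\tilde x+B(r-v-V*r)=A\tilde x+Bw.$$

Hence $x=\xi+Y*r$. It follows that

$$w\ge-M_\mu|C\xi|-M_\mu|CY|*|r|\ge-v-V*|r|,$$

and so $r\ge V*(r-|r|)$. The negative part $r^-=(|r|-r)/2$ therefore satisfies $0\le r^-\le2V*r^-$. Gronwall's inequality gives $r^-=0$. Thus $\ell x=\ell\xi+(\ell Y)*r\ge0$. $\square$

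**Lemma A.2.** Suppose that Conditions I and II of Theorem III.1 hold, with the sign of $d$ chosen so that $\ell d>0$. Suppose also that $B_j\in\mathcal K$ for all $j$ and $d\in\mathrm{int}\,\mathcal K$. Then (1) is Lagrange stable in $\Phi(\mu,a)$ and in $\Phi(\mu,0)$. Solutions starting in $\ker A$ satisfy $|\ell x(t)-\ell x(0)|<\ell d$.

*Proof.* For an integer $k$, put $x_k=x-x_*+kd$. Then $\dot x_k=Ax_k+Bw$ and

$$w\ge-M_\mu\rho(z-a)\ge-M_\mu|Cx_k|.$$

Since $d\in\mathrm{int}\,\mathcal K$, we have $x_k(0)\in\mathcal K$ for large $k$. Lemma A.1 then bounds $\ell x$ from below. If $x(0)\in\ker A$, choose $k$ so that $x_k(0)=cd$ with $0\le c<1$. This gives $\ell x(t)>\ell x(0)-\ell d$.

The function $-x$ solves (1) with the nonlinearity $-\phi(t,-z)\in\Phi(\mu,a)$, which gives the corresponding upper bounds. The component of $x$ in the stable subspace is bounded because $w$ is bounded. For $\Phi(\mu,0)$, take $x_*=0$. $\square$

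### B. Properties of the Test Matrix

For the test matrix, write $N=CX$ and $V=M_\mu|N|$. Then

$$\dot X=AX-BV,\qquad X(0)=B,\qquad\ell X(t)=\beta-\beta\int_0^tV\,d\tau. \tag{8}$$

In particular $\ell X$ is nonincreasing, so $X\to0$ implies $\ell X\ge0$.

**Lemma A.3.** If $(C,A)$ is detectable and $\ell X\ge0$, then $X\to0$ and $t^kX\in L_1$ for every integer $k\ge0$.

*Proof.* By (8), $V$ and $N$ are integrable. Choose $L$ with $A+LC$ Hurwitz. The equation

$$\dot X=(A+LC)X-LN-BV$$

gives $X\in L_1$ and $X\to0$. Hence $\ell X(t)=\beta\int_t^\infty V\,d\tau$. If $t^kX\in L_1$, Fubini's theorem shows that $t^{k+1}V$, and so also $t^{k+1}N$, is integrable. The same equation then gives $t^{k+1}X\in L_1$. $\square$

**Lemma A.4.** Let $(X,V)$ be any solution of (8) with $V\ge M_\mu|CX|$, $X\in L_1$ and $X\to0$. Put $R=\int V\,dt$. Then $\beta R=\beta$, and there is a nonzero $q\ge0$ with $Rq=q$. For every such $q$, the vector $d_q=\int Xq\,dt$ satisfies

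$$Ad_q=0,\qquad\ell d_q>0,\qquad q\ge M_\mu|Cd_q|.$$

*Proof.* Equation (8) gives $\beta R=\beta$. Thus $R$ is diagonally similar to a column-stochastic matrix, and $q$ exists. Integrating (8) gives $A\int X\,dt=B(R-I)$, so $Ad_q=0$. We have $\ell X\ge0$ and $\ell X(0)>0$, so $\ell d_q>0$. Finally, $q=\int Vq\,dt\ge M_\mu|Cd_q|$. $\square$

**Lemma A.5.** Suppose that (1) is Lagrange stable in a split sector, and that either $(C,A)$ is observable or $A$ is phase-Hurwitz. Then the set

$$\Lambda=\{x\in\ker A:\ Cx\in a+\Delta\mathbb Z^m\}$$

is infinite, Condition II of Theorem III.1 holds, $(C,A)$ is detectable, and the test matrix satisfies $\ell X\ge0$.

*Proof.* The nonlinearity in

$$\dot x=Ax-BM_\mu\rho(Cx-a) \tag{9}$$

belongs to $\Phi(\mu,a)$, so every solution of (9) is bounded. Along such a solution, $\ell x$ is nonincreasing, with derivative $-\beta M_\mu\rho(Cx-a)$. Therefore $\rho(Cx-a)$ is integrable. It is also uniformly continuous, so it tends to zero. Hence $Cx$ converges to a point $z_*\in a+\Delta\mathbb Z^m$.

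Any limit point $x_*$ of the averages $t^{-1}\int_0^tx\,d\tau$ satisfies $Ax_*=0$ and $Cx_*=z_*$. No entry of $z_*$ is zero, because the sector is split. In particular, $(C,A)$ is detectable under either hypothesis. Since $C(x-x_*)\to0$ and the input in (9) tends to zero, detectability gives $x\to x_*$.

Thus every solution of (9) converges to a point $x_*\in\Lambda$ with $\ell x_*\le\ell x(0)$. So $\Lambda$ is infinite. The difference of two distinct points of $\Lambda$ provides $d$ in Condition II.

Suppose now that $\ell X(t_0)e_j<0$ for some $j$ and $t_0$. Let $\gamma\ge0$ be continuous, supported in $(0,\tau)$, with integral one. Solve

$$\dot\xi=A\xi-BM_\mu|C\xi|+B_j\gamma,\qquad\xi(0)=0.$$

Then $\xi(\tau)=B_j+O(\tau)$. By continuous dependence, we can fix $\tau$ so small that $\ell\xi(t_1)<0$, where $t_1=t_0+\tau$. Choose $\epsilon>0$ such that

$$\epsilon\gamma\le\mu_j\rho_j(2a_j),\qquad\epsilon|C\xi|\le\tfrac12\Delta\mathbf 1\quad\text{on }[0,t_1].$$

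Since $\rho_j(2a_j)\le\rho_j(z_j-a_j)+\rho_j(z_j+a_j)$, adding the load $\epsilon\gamma$ to channel $j$ of (9) keeps the nonlinearity in $\Phi(\mu,a)$.

For every $x_*\in\Lambda$, the function $x_*+\epsilon\xi$ solves this loaded equation on $[0,t_1]$. Its phase decreases by $c=-\epsilon\ell\xi(t_1)>0$. From any state sufficiently close to $x_*$, the phase therefore decreases by at least $c/2$.

Now run (9) until the state is this close to its limit, apply the load over a window of length $t_1$, and repeat. This defines one nonlinearity in $\Phi(\mu,a)$ and one solution. Its phase is nonincreasing between windows and falls by at least $c/2$ across each window. This contradicts Lagrange stability. $\square$

### C. Proofs of Theorem III.1 and Corollary III.1

*Necessity.* Lemmas A.5 and A.3 give Conditions II and III, and $X\in L_1$. For $\mathrm{Re}\,s\ge0$,

$$(sI-A)\hat X(s)=B\big(I-\hat V(s)\big). \tag{10}$$

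Let $pA=sp$ with $p\ne0$ and $\mathrm{Re}\,s\ge0$. By controllability, $b=pB\ne0$. By (10), $b=b\hat V(s)$. Scale $p$ so that $|b|\le\beta$ with equality in some entry $j$. Then

$$\beta_j\le\sum_i\beta_i|\hat V_{ij}(s)|\le\sum_i\beta_iR_{ij}=\beta_j.$$

If $s\ne0$, then $|\hat V_{ij}(s)|<R_{ij}$ whenever $R_{ij}>0$, which is a contradiction. So zero is the only eigenvalue of $A$ in $\mathrm{Re}\,s\ge0$. It is semisimple because $\phi=0$ belongs to the class.

Let $I_1,\dots,I_k$ be the recurrent classes of the stochastic matrix similar to $R$. Let $q^1,\dots,q^k$ be nonnegative fixed vectors of $R$ supported on them. We have $\dim\ker(I-R)=k$. The map $p\mapsto pB$ embeds the left kernel of $A$ in that of $I-R$, so $\dim\ker A\le k$.

By Lemma A.4 and observability, the vectors $Cd_{q^c}$ are nonzero and are supported in the disjoint sets $I_c$. Hence the $d_{q^c}$ form a basis of $\ker A$. Since $Cx_*$ has no zero entry, every index is recurrent. Therefore $V$, $N$ and $G=\hat N(I-\hat V)^{-1}$ are block diagonal with blocks $I_c$. So $k=1$, and Condition I follows.

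*Sufficiency.* By Condition III, the columns of $(X,V)$ are descents. Thus $B_j\in\mathcal K$, and Lemma A.3 applies. Choose the sign of $d$ so that $\ell d>0$, and take $q$ as in Lemma A.4. Then $d_q$ is a positive multiple of $d$. Since $x_*$ is a multiple of $d$, no entry of $Cd$ is zero. Hence $q>0$.

Suppose $d\notin\mathrm{int}\,\mathcal K$. Then some row vector $p\ne0$ is nonnegative on $\mathcal K$ and has $pd\le0$. This gives $pX\ge0$ and $\int pXq\,dt\le0$, so $pX\equiv0$. By (10), $p(sI-A)^{-1}B=0$ for all large real $s$, contrary to controllability. Lemma A.2 now completes the proof. $\square$

*Proof of Corollary III.1.* Minimality gives Assumption II.1. It also shows that $C$ maps $\ker A$ onto $\mathbb R$, so Condition II holds for every period and every $a$.

Suppose $X\to0$. As above, $B\in\mathcal K$ and $d\in\mathrm{int}\,\mathcal K$. If $a$ maximizes $\phi_0$, then $\phi_0(z)+\gamma(t)\ge-\mu\rho(z-a)$. This is all that the lower bound in Lemma A.2 uses. The upper bound follows by considering $-x$.

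Conversely, every nonlinearity used in the proof of Lemma A.5 has the stated form, with $\phi_0=-\mu\rho(z-a)$. That proof and Lemma A.3 give $X\to0$. $\square$

### D. Two Lemmas for Synthesis

**Lemma A.6.** Suppose there is no obstruction at $\mu$, and let $\alpha>0$. Then there are $\epsilon>0$ and $m\times m$ matrices $N,V\in\mathcal E$ such that

$$H=\int e^{-St}(HV-EN)\,dt, \tag{11}$$

$$V(t)\ge M_\mu|N(t)|+\epsilon e^{-\alpha t}\mathbf 1\mathbf 1^T. \tag{12}$$

*Proof.* The matrix $e^{-St}$ grows at most polynomially. Consider the convex cone

$$\mathcal C=\Big\{\int e^{-St}(Hv-En)\,dt:\ n,v\in\mathcal E,\ v\ge M_\mu|n|\Big\}.$$

Suppose $H_j\notin\mathrm{int}\,\mathcal C$. Then some $p\ne0$ is nonnegative on $\mathcal C$ and has $h_j(0)=pH_j\le0$. Taking $n=\pm e_ig$ and $v=\mu_ie_ig$ gives

$$\int(\mu_ih_i\mp f_i)g\,dt\ge0$$

for every nonnegative $g\in\mathcal E$. Let $g$ run through the Erlang densities with a fixed mean $t>0$ and shape parameter tending to infinity. In the limit, $|f_i(t)|\le\mu_ih_i(t)$. By continuity this also holds at $t=0$, so $h_j(0)=0$. Thus $p$ is an obstruction, which is a contradiction.

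Hence $H_j-\epsilon(S+\alpha I)^{-1}H\mathbf 1\in\mathcal C$ for all $j$ and small $\epsilon>0$. Represent this vector by a pair $(n,v)$. Take $n$ and $v+\epsilon e^{-\alpha t}\mathbf 1$ as the $j$th columns of $N$ and $V$. $\square$

The next lemma uses the margin in (12) to deal with nonminimal closed loops.

**Lemma A.7.** Let (1) satisfy Assumption II.1 and Conditions I and II of Theorem III.1. Suppose $G=\hat N(I-\hat V)^{-1}$, where $N,V\in\mathcal E$ satisfy (12) and $\beta\hat V(0)=\beta$. Suppose every uncontrollable eigenvalue of $(A,B)$ has real part less than $-\alpha$. Then (1) is Lagrange stable in $\Phi(\mu,a)$ and in $\Phi(\mu,0)$.

*Proof.* Define $X$ by (8), using this $V$. Taking transforms gives $CX=N$. The function $\ell X=\beta\int_t^\infty V\,d\tau$ decays exponentially. So does $X$, since $A$ is phase-Hurwitz.

Choose $F$ so that all eigenvalues of $A+BF$ have real parts less than $-\alpha$. Put $\xi=e^{(A+BF)t}\xi_0$. For all sufficiently small $\xi_0$, (12) gives

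$$Ve_j-F\xi\ge M_\mu|C(Xe_j+\xi)|.$$

The phase of $Xe_j+\xi$ is then nonincreasing and tends to zero. Hence $(Xe_j+\xi,\ Ve_j-F\xi)$ is a descent, and $B_j\in\mathrm{int}\,\mathcal K$.

Any $p\ne0$ which is nonnegative on $\mathcal K$ therefore satisfies $pX\ge0$ and $pX(0)>0$. So $pd_q>0$, with $d_q$ as in Lemma A.4. It follows that $d_q\in\mathrm{int}\,\mathcal K$, and Lemma A.2 applies. $\square$

### E. Proofs of Theorem IV.1 and Corollary IV.1

Write the controller transfer function as $k_n/k_d$, where $k_d=\det(sI-A_c)$. Let $\chi$ be the closed-loop characteristic polynomial, and let $G=\nu/\chi$ be the closed-loop transfer function. The feedback formulas give

$$(\chi,\nu)^T=\Gamma\,(k_d,k_n)^T. \tag{13}$$

The first row of $\Gamma(0)$ vanishes. Indeed, $\det A=0$, and the uncontrollable or unobservable mode gives $C_2\,\mathrm{adj}(-A)B_2=0$. Hence $(\chi,\nu)\mapsto\chi(0)$ vanishes on $\mathcal M$. It defines a row vector $p_0$ with

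$$p_0S=0,\qquad p_0E=0,\qquad p_0H=1. \tag{14}$$

*Necessity.* Suppose a controller solves Problem 1. Choose the sign of $\ell_{cl}$ so that Assumption II.1 holds for the closed loop. By Lemma A.5 the zero eigenvalue is observable, so it is a pole of $G$. Thus $\nu(0)\ne0$ and $\Gamma(0)\ne0$.

Let $N$ and $V=\mu|N|$ come from the closed-loop test matrix. By Lemmas A.5 and A.3, they have moments of all orders, and $\int V\,dt=1$. The function $(1-\hat V)/s$ is the transform of $\int_t^\infty V\,d\tau$. Since $\chi/s$ is Hurwitz, $Z=(1-\hat V)/\chi$ is also the transform of a function with moments of all orders. Moreover,

$$1-\hat V=Z\chi,\qquad\hat N=Z\nu.$$

All derivatives of these functions are continuous on $\mathrm{Re}\,s\ge0$, so the identities can be evaluated at the matrix $S$. By (13) and (7),

$$(I-\hat V(S))H+\hat N(S)E=Z(S)\big(\chi(S)H+\nu(S)E\big)=0.$$

This is (11).

Suppose $p$ is an obstruction. Multiplying (11) by $pe^{-S\tau}$ gives

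$$h(\tau)=\int\big(\mu h(t+\tau)|N(t)|-f(t+\tau)N(t)\big)\,dt,\qquad\tau\ge0. \tag{15}$$

At $\tau=0$, the left side is zero and the integrand is continuous and nonnegative. So the integrand vanishes. There is an interval on which $N$ has a constant sign $\sigma=\pm1$. On that interval $f=\sigma\mu h$, and by analyticity this holds everywhere. Therefore $h\,(|N|-\sigma N)\equiv0$.

If $h\not\equiv0$, its zeros are isolated, so $|N|=\sigma N$ everywhere. But then (15) gives $h\equiv0$. Thus $h\equiv0$ and $f\equiv0$. Controllability gives $p=0$, which is a contradiction.

*Sufficiency.* Choose $\alpha\in(0,1)$ so that the roots of $\psi_-$ lie in $\mathrm{Re}\,s<-\alpha$. Take $N,V$ from Lemma A.6.

We may assume $\hat N(0)\ne0$. Otherwise, take a column $(\chi_1,\nu_1)^T$ of $\Gamma$ with $\nu_1(0)\ne0$, and add $c(\chi_1,\nu_1)/(s+1)^k$ to $(1-\hat V,\hat N)$, with $k$ larger than both degrees. This preserves (11), by (7). For small $c\ne0$, it also preserves (12) with a smaller $\epsilon$.

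Equations (11) and (14) give $\hat V(0)=1$. Since $V>0$, the only zero of $1-\hat V$ in $\mathrm{Re}\,s\ge0$ is a simple zero at the origin. Write

$$G:=\frac{\hat N}{1-\hat V}=\frac{\nu_0}{\chi_0}$$

in lowest terms. Then $\chi_0$ is $s$ times a Hurwitz polynomial, and $(1-\hat V)/\chi_0$ has neither zeros nor poles in $\mathrm{Re}\,s\ge0$. Its value at $S$ is therefore invertible. So (11) and (7) give $(\chi_0,\nu_0)^T\in\mathcal M$.

It follows that

$$(k_d,k_n)^T:=\psi_-\Gamma^{-1}(\chi_0,\nu_0)^T=\psi_+^{-1}\,\mathrm{adj}(\Gamma)\,(\chi_0,\nu_0)^T$$

has no finite poles, and so is polynomial. Furthermore,

$$\frac{k_n}{k_d}=\frac{G-P_{11}}{P_{22}G-\det P}.$$

This is well defined and strictly proper because $\det P(\infty)=-D_{12}D_{21}\ne0$. Realize it in companion form, without cancelling common factors.

By (13), the closed loop has transfer function $G$ and characteristic polynomial proportional to $\psi_-\chi_0$. It is phase-Hurwitz, and its uncontrollable eigenvalues are among the roots of $\psi_-$. Since zero is a pole of $G$ and $m=1$, Assumption II.1 and Condition II hold. Lemma A.7 completes the proof. $\square$

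*Proof of Corollary IV.1.* A simple root at the origin implies $\Gamma(0)\ne0$. The set $\mathcal M$ is defined by $\chi(0)=0$ and $\nu(s_j)=g_j\chi(s_j)$. Thus the functionals $p$ have the form

$$c_0\chi(0)+\sum_jc_j\big(\nu(s_j)-g_j\chi(s_j)\big).$$

For these, $f=\sum_jc_je^{-s_jt}$ and $h=c_0-\sum_jc_jg_je^{-s_jt}$. Imposing $h(0)=0$ gives the result. $\square$

### F. Proof of Theorem V.1

Along any trajectory of (3), $\eta=Tx$ satisfies

$$\dot\eta=S\eta+Ez+Hw. \tag{16}$$

The pair $(S,[E\ H])$ is controllable. Otherwise some left eigenvector $p$ of $S$ would annihilate $E$ and $H$, and $pT$ would be a left eigenvector of $A_y$ with eigenvalue in $\mathrm{Re}\,s\ge0$. Also, $\ell=p_0T$ for a row vector $p_0$ with $p_0S=0$, $p_0E=0$ and $p_0H=\beta$.

*Part I.* Choose $\alpha\in(0,1)$ so that the eigenvalues of $A_y$ lie in $\mathrm{Re}\,s<-\alpha$. Take $N,V$ from Lemma A.6. Multiplying (11) by $p_0$ gives $\beta R=\beta$, where $R=\hat V(0)>0$. Let $q>0$ satisfy $Rq=q$.

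*Step 1: the arithmetic condition.* Write $\det(sI-S)=s\,g(s)$. Since zero is a simple eigenvalue and $p_0E=0$, we have $g(S)E=0$. Define $\omega\in\mathcal E$ by

$$\hat\omega(s)=\frac{g(s)}{g(0)(s+1)^{1+\deg g}}.$$

For $b\in\mathbb R^m$, adding $\omega\,be_1^T$ to $N$ preserves (11). For small $b$, it preserves (12) with a smaller $\epsilon$. It changes $\hat N(0)q$ by $q_1b$, so $\hat N(0)q$ can be placed anywhere in some open ball. A sufficiently large multiple of this ball meets $a+\Delta\mathbb Z^m$. We may therefore assume that

$$c\,\hat N(0)q\in a+\Delta\mathbb Z^m\qquad\text{for some }c>0. \tag{17}$$

*Step 2: the desired plant response.* Define $Y$ and $U$ by

$$\dot Y=A_zY+B_2D_{12}^{-1}N-B_1V,\qquad Y(0)=B_1,\qquad U=D_{12}^{-1}(N-C_1Y).$$

By (11),

$$TY(t)=\int_t^\infty e^{-S(\tau-t)}(HV-EN)\,d\tau,$$

which decays exponentially. So does the component of $Y$ in the stable subspace of $A_z$. Hence $Y,U\in\mathcal E$, and

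$$(sI-A)\hat Y=B_2\hat U+B_1(I-\hat V). \tag{18}$$

For $\mathrm{Re}\,s\ge0$ with $s\ne0$, we have $|\hat V(s)|<R$, so $I-\hat V(s)$ is nonsingular. By the Perron–Frobenius theorem, $\mathrm{adj}(I-R)$ is a nonzero multiple of $q\beta$. The derivative of $\det(I-\hat V)$ at zero is therefore a nonzero multiple of $\beta(\int tV\,dt)q>0$. So $(I-\hat V)^{-1}$ has a simple pole at zero, with residue proportional to $q\beta$.

Take a minimal realization

$$\begin{bmatrix}\hat Y\\ \hat U\end{bmatrix}(I-\hat V)^{-1}=\begin{bmatrix}C_x\\ C_u\end{bmatrix}(sI-A_g)^{-1}B_g.$$

The pole at zero does not cancel, since (18) gives $\ell\hat Y(I-\hat V)^{-1}=\beta/s$. Hence $A_g$ is phase-Hurwitz. Equation (18) and controllability of $(A_g,B_g)$ give

$$C_xB_g=B_1,\qquad C_xA_g=AC_x+B_2C_u.$$

*Step 3: the controller.* Set

$$B_c=B_gD_{21}^{-1},\qquad A_c=A_g-B_cC_2C_x,\qquad C_c=C_u.$$

In the coordinates $x_c$ and $e=x-C_xx_c$, the closed loop is

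$$\dot x_c=A_gx_c+B_cC_2e+B_gw,\qquad\dot e=A_ye,\qquad z=(C_1C_x+D_{12}C_u)x_c+C_1e.$$

It is phase-Hurwitz, its uncontrollable eigenvalues are those of $A_y$, and its transfer function is $\hat N(I-\hat V)^{-1}$. In the original coordinates, Assumption II.1 holds with the row vector $(\ell,0)$ and the same $\beta$.

Comparing residues at zero shows that $C_{cl}\ker A_{cl}$ is spanned by $\hat N(0)q$. Thus (17) provides $x_*$ in Condition II. Take $d=kx_*$, where $k$ is a positive integer with $ka\in\Delta\mathbb Z^m$. Lemma A.7 now proves Part I.

*Part II.* Suppose a controller solves Problem 1. Let $X,N,V$ be the closed-loop test quantities, and put $\eta=[T\ 0]X$. By (16), $\dot\eta=S\eta+EN-HV$ and $\eta(0)=H$. By Lemmas A.5 and A.3, both $e^{-St}\eta$ and its derivative are integrable. Hence $e^{-St}\eta\to0$, and (11) holds.

The kernel of $A_{cl}$ is spanned by $x_*$, and $C_{cl}x_*$ has no zero entry. By Lemma A.4, every nonzero nonnegative fixed vector of $R=\int V\,dt$ is positive. So $R$ is irreducible.

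Let $p$ be an obstruction at $\kappa\mu$. Then $|f_iN_{ij}|\le\kappa h_iV_{ij}$, and (11) gives

$$h_j(0)\ge(1-\kappa)\sum_i\int h_iV_{ij}\,dt\qquad\text{for every }j.$$

The functions $h_i$ are nonnegative and analytic. Therefore $h_j(0)=0$ implies $h_i\equiv0$ whenever $R_{ij}>0$. Starting from the index $j$ in (6), irreducibility gives $h\equiv0$. Then $f\equiv0$, and controllability gives $p=0$. This is a contradiction. $\square$

## References

[1] H. Ouyang, I. R. Petersen and V. Ugrinovskii, "Lagrange stabilization of pendulum-like systems: A pseudo $H_\infty$ control approach," arXiv:1107.5615, 2011.

[2] G. A. Leonov, D. V. Ponomarenko and V. B. Smirnova, *Frequency-Domain Methods for Nonlinear Analysis*. World Scientific, 1996.

[3] J. Wang, Z. Duan and L. Huang, "Control of a class of pendulum-like systems with Lagrange stability," *Automatica*, vol. 42, 2006.

[4] V. B. Smirnova, A. V. Proskurnikov, N. V. Utina and R. V. Titov, "Forced solutions of disturbed pendulum-like Lur'e systems," in *Proc. IEEE Conference on Control Technology and Applications*, 2018, pp. 748–753.

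[5] D. Efimov and J. Schiffer, "A new criterion for boundedness of solutions for a class of periodic systems," in *Proc. European Control Conference*, 2018.

[6] F. Forni and R. Sepulchre, "Differential dissipativity theory for dominance analysis," *IEEE Trans. Automat. Control*, vol. 64, 2019.

[7] G. A. Leonov, N. V. Kuznetsov, M. V. Yuldashev and R. V. Yuldashev, "Hold-in, pull-in, and lock-in ranges of PLL circuits: Rigorous mathematical definitions and limitations of classical theory," arXiv:1505.04262, 2015.

[8] T. Mejstrik and V. Yu. Protasov, "Constructive solution of the common invariant cone problem," arXiv:2505.01229, 2025.

[9] A. Rantzer and A. Megretski, "A convex parameterization of robustly stabilizing controllers," *IEEE Trans. Automat. Control*, vol. 39, 1994.

[10] M. A. Dahleh and J. B. Pearson, "$L^1$-optimal compensators for continuous-time systems," *IEEE Trans. Automat. Control*, vol. 32, 1987.

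[11] S. Darbha and S. P. Bhattacharyya, "On the synthesis of controllers for a nonovershooting step response," *IEEE Trans. Automat. Control*, vol. 48, 2003.
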